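\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\kR}{\mathsf{R}}
\newcommand{\kL}{\mathsf{L}}
\newcommand{\kC}{\mathsf{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\mathbin{\|}}

\begin{document}

\title{Generic series-parallel RLC networks: a matching criterion for minimality at almost all element values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in passive network synthesis is whether a given network contains redundant elements. When resistors, inductors and capacitors are all present, structural answers have been limited to small networks and special families. In this paper, we find all series-parallel networks, of any size, that are minimal for almost all element values. They are exactly the generic (locally identifiable) networks, and they are recognized in a linear number of operations by a matching test at each junction. The test also gives the dimension of the set of impedances realized by any series-parallel network, and it settles the local identifiability problem left open by Bortner and Sullivant. We further show that every series-parallel network can be reduced to a generic network of the same dimension by opening and shorting elements. The reduced network reproduces the original impedance on a non-empty open set of element values.
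\end{abstract}

\section{Introduction}

In this paper, we determine which series-parallel resistor-inductor-capacitor (RLC) networks are minimal for almost all values of their elements. No bound is placed on the size of the network. Minimality means that no RLC network with fewer elements, series-parallel or otherwise, has the same impedance. The results apply equally to networks of dampers, springs and inerters \cite{Smith}, where every element adds appreciably to the cost of a design.

The setting is the programme of network classification advocated by Kalman \cite{Kalman}. Hughes, Morelli and Smith \cite{HMS} call a network \emph{generic} if its impedance has as many degrees of freedom as the network has elements. They showed that such a network is minimal for almost all element values. They also gave some necessary conditions for genericity, and a test in terms of the rank of a Jacobian. That test must be carried out network by network, and it does not say which structures pass.

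Structural results have been of two sorts. The first concerns small networks. Those with at most five elements, at most two of which store energy, are classified in \cite{MS}. Lin \cite{Lin} and Hughes \cite{Hughes} showed that series-parallel networks with two and three energy storage elements need no more than three and four resistors, respectively. Hughes's method is to vary the element values continuously, keeping the impedance fixed, until a resistor disappears. Its extension to larger networks raises two questions: when does such a variation exist, and can it then be made to eliminate an element?

The second sort concerns networks with only two kinds of element. Such a series-parallel network is generic if and only if its impedance has as many free coefficients as there are elements \cite{MMS,BS}. Bortner and Sullivant \cite{BS} showed that the invariants used in that case do not suffice for three kinds of element, and left the general case as an open problem.

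We solve this problem, and we answer both of the above questions for almost all and for an open set of element values, respectively. Each branch of a series or parallel junction receives at most three labels, which are subsets of $\{\kC,\kR,\kL\}$. The number of independent variations that preserve the impedance is the number of labels that cannot be given distinct representatives, summed over the junctions (Theorem \ref{thm:dim}). Exactly this many elements can be opened or shorted without loss of dimension (Theorem \ref{thm:minor}). Hence genericity is necessary, as well as sufficient, for minimality at almost all element values (Theorem \ref{thm:min}). The main difficulty is to exclude hidden redundancies in networks whose impedances obey constraints that are not known explicitly. We do this by showing that the natural frequencies of a lossy parallel junction can be moved independently, and then making the natural frequencies of different branches collide.

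Section \ref{sec:gm} states the problem, and Section \ref{sec:main} contains the main results. Sections \ref{sec:tan}--\ref{sec:elim} contain the proofs, and Section \ref{sec:mech} discusses mechanical networks.

Our notation is as follows. Series and parallel connections are written $N_1+N_2$ and $N_1\pl N_2$, and $|N|$ is the number of elements in $N$. The impedance of $N$ is $Z$, its admittance is $Y=1/Z$, and subscripts on networks are inherited by the associated quantities. The dual network, whose impedance is $Y$, is $N^d$. The words \emph{pole} and \emph{zero} always refer to points of $\mathbb{C}\setminus\{0\}$. A statement holds for \emph{general} values if it holds for all complex element values outside some proper algebraic subset. It then holds for almost all positive values.

\section{Series-parallel networks: genericity and minimality}
\label{sec:gm}

We identify the three \emph{kinds} of element with the integers $\kC=-1$, $\kR=0$ and $\kL=1$, so an element of kind $k$ and value $x$ has impedance $xs^k$. A \emph{network} is a fixed two-terminal structure whose element values are free. Unless stated otherwise it is series-parallel. It is then an element, a \emph{series junction} $N_1+\cdots+N_r$, or a \emph{parallel junction} $N_1\pl\cdots\pl N_r$. Here $r\ge2$, and each \emph{branch} $N_i$ is an element or a junction of the opposite sort. In the latter case the branch is \emph{compound}. The junctions of $N$ are all those occurring in this recursive decomposition.

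A \emph{tank} is a parallel junction whose branches are all elements. A network is \emph{lossy} if it contains a resistor, and \emph{lossless} otherwise. It is \emph{reduced} if no junction has two branches that are elements of the same kind. To \emph{remove} an element is to open it if it is a branch of a parallel junction, and to short it if it is a branch of a series junction. A \emph{minor} is the result of zero or more removals. Any network can be made reduced by removals that do not change its set of impedances.

We record an impedance by its first $2n+1$ Taylor coefficients at $s=1$, where $n$ bounds the size of all networks under discussion. Let $V(N)\subseteq\mathbb{C}^{2n+1}$ be the Zariski closure of the set of impedances of $N$. This variety is irreducible, and it contains $V(N')$ for every minor $N'$. Thus $V(N')=V(N)$ whenever their dimensions agree.

\begin{definition}
The \emph{dimension} of $N$ is $d(N)=\dim V(N)$, and $N$ is \emph{generic} if $d(N)=|N|$. We call $N$ \emph{almost always minimal} if, for all positive element values outside a set of measure zero, its impedance is not realized by any RLC network with fewer elements.
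\end{definition}

The realizability set of \cite{HMS,Hughes} retains a common scale factor in numerator and denominator. It has dimension $d(N)+1$, so the two notions of genericity agree. By the constant rank theorem, almost every choice of values lies in a family of dimension $|N|-d(N)$ on which the impedance is constant. So genericity is also the generic local identifiability of \cite{BS}.

\begin{problem}
\label{prob}
(a) Find $d(N)$ from the structure of $N$. (b) Find all networks that are almost always minimal.
\end{problem}

We need some elementary invariants. For general values, $Z$ is asymptotic to a multiple of $s^a$ at $0$ and of $s^b$ at $\infty$, where $a,b\in\{-1,0,1\}$. We call $(a,b)$ the \emph{type} of $N$. If $Z$ has $P$ poles, then it has $P+b-a$ zeros. In a series connection, $a=\min a_i$, $b=\max b_i$, and the numbers of poles add. In a parallel connection, $a=\max a_i$, $b=\min b_i$, and the numbers of zeros add (see Lemma \ref{lem:basic}). Define
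\begin{align*}
D(N)&=2P+b-a+1,\qquad \delta(N)=D(N)-d(N),\\
K(N)&=\{k\mid b\le k\le a\}.
\end{align*}
Thus $D(N)$ counts the coefficients of $Z$ up to scale, and $\delta(N)\ge0$ counts the independent constraints on them. For a series junction, $K(N)=\bigcap_iK(N_i)$.

\section{A matching criterion for minimality}
\label{sec:main}

Consider a list of \emph{labels}, each of which is a set of kinds. A \emph{matching} assigns distinct kinds to some of the labels, with each kind belonging to its label. The \emph{excess} of the list is the number of labels left unassigned by a maximum matching. The list \emph{covers} $k$ if every maximum matching uses $k$.

\begin{definition}
\label{def:lab}
The list of a parallel junction is the concatenation of the labels of its branches. The excess of a parallel junction is that of its list, and the excess of a series junction is that of its dual.

A \emph{Zobel section} is a series junction $T+M$ with exactly two branches, where $T$ is an element or a tank, with set of kinds $\tau$, and $M$ is a parallel junction whose list covers every $k\in\tau$.

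The labels of an element or series junction $N$, with $K=K(N)$, are as follows.
\begin{itemize}
\item[(L1)] If $N$ is lossless, there is one label $\{k\}$ for each $k\in K\setminus\{\kR\}$.
\item[(L2)] If $N$ is a lossy Zobel section and $\delta(N)\ge|K|-1$, there is the single label $\tau$.
\item[(L3)] Otherwise, there are $\max(0,|K|-\delta(N))$ copies of the label $K$.
\end{itemize}
\end{definition}

The next three theorems solve Problem \ref{prob}.

\begin{theorem}
\label{thm:dim}
For every reduced series-parallel network $N$,
\begin{equation}
\label{eq:dim}
d(N)=|N|-\sum_{J}\operatorname{excess}(J),
\end{equation}
where the sum is over the junctions of $N$.
\end{theorem}

The value of $\delta$ needed to label a branch is supplied by (\ref{eq:dim}) for that branch. Working outwards from the elements, we therefore obtain $d(N)$ in $O(|N|)$ integer operations.

\begin{theorem}
\label{thm:minor}
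Every series-parallel network $N$ has a generic minor $N'$ with exactly $d(N)$ elements. For a non-empty open set of positive element values, the impedance of $N$ is realized by $N'$ with positive element values.
\end{theorem}

\begin{theorem}
\label{thm:min}
For a series-parallel network $N$, the following are equivalent:
\begin{enumerate}
\item $N$ is almost always minimal.
\item $N$ is generic.
\item $N$ is reduced, and each of its junctions has excess zero.
\end{enumerate}
\end{theorem}

The implication 2) $\Rightarrow$ 1) is due to \cite{HMS}. Theorem \ref{thm:minor} holds for networks of every size but, unlike the results of \cite{Lin,Hughes}, it does not assert that elements can be eliminated for \emph{all} positive values.

\begin{remark}
The network $N_{10}$ of \cite{Hughes} is $\kR+M$, where
\[
M=(\kR+\kL)\pl\bigl(\kR+(\kL\pl(\kR+(\kR\pl\kC)))\bigr).
\]
Every junction of $M$ has excess zero. Also, $M$ has type $(0,0)$ and three poles, so $D(M)=7$ and $\delta(M)=0$. The outermost junction thus has two labels $\{\kR\}$, and $d(N_{10})=7$. This accounts for the one-parameter variation used in \cite{Hughes}.
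\end{remark}

\begin{remark}
Let $X=(\kR\pl\kC)+(\kR\pl\kC\pl(\kL+\kC))$. This is a Zobel section with $\delta(X)=2$ and label $\{\kR,\kC\}$. The network $X\pl X\pl X$ has $18$ elements and $20$ coefficients, and all of its proper two-terminal subnetworks are generic. Yet three copies of $\{\kR,\kC\}$ have excess one, so its dimension is $17$.
\end{remark}

\section{Tangent spaces and natural frequencies}
\label{sec:tan}

From now on, element values are general unless stated otherwise. Replacing the impedance $Z_i(s)$ of a subnetwork by $tZ_i(\rho s)$ amounts to a change of its element values. We refer to this as \emph{scaling}.

Let $\cT(N)$ be the span of the derivatives of $Z$ with respect to the element values. Then $\dim\cT(N)=d(N)$, $Z\in\cT(N)$, and $\cT(N^d)=Y^2\cT(N)$. Let $\cH(N)$ be the space of rational functions that are $O(s^a)$ at $0$ and $O(s^b)$ at $\infty$, and whose poles are at most double and lie among those of $Z$. It has dimension $D(N)$, and it contains $\cT(N)$ because the poles of $Z$ are simple.

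\begin{lemma}
\label{lem:basic}
The following hold.
\begin{enumerate}
\item Poles and zeros are simple. Subnetworks with no common element have disjoint sets of poles and zeros.
\item A reduced parallel junction has a pole. It has no zeros if and only if it is a tank.
\item The poles are the same for any two choices of terminals for which the network is series-parallel.
\item If $N$ is lossless, then $\cT(N)$ consists of all odd functions in $\cH(N)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction and duality. Disjointness follows from scaling. The zeros of $Z_1+tZ_2$ are then the solutions of $Z_1/Z_2=-t$. For general $t$ they are simple, and there is at least one unless $Z_1/Z_2$ is constant. In that case $Z_1$ and $Z_2$ have no poles or zeros. If $N_1$ and $N_2$ are reduced, they are then elements of the same kind. This gives 1) and 2).

By Kirchhoff's formula, $Z=\chi'/\chi$. Here $\chi$ is the sum over spanning trees of the products of admittances, and $\chi'$ is the same sum with the terminals identified. For a series connection, $(\chi',\chi)=(\chi_1'\chi_2+\chi_1\chi_2',\chi_1\chi_2)$, and the parallel rule is dual. Hence $\chi$ and $\chi'$ have no common non-zero root. Since $\chi$ does not depend on the terminals, 3) follows.

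Finally, by partial fractions, every odd function in $\cH(N_1+N_2)$ is a sum of odd functions from $\cH(N_1)$ and $\cH(N_2)$. This gives 4).
\end{IEEEproof}

For a set $S$ of kinds, let $\Lambda_S=\operatorname{span}\{s^{-k}\mid k\in S\}$, and let $\Lambda=\operatorname{span}\{s^{-1},1,s\}$. We write $N\pl S$ for $N$ in parallel with one new element of each kind in $S$. Define
\[
B(N)=\{\mu\in\Lambda\mid\mu Z^2\in\cT(N)\}=\Lambda\cap\cT(N^d).
\]
We say that $N$ \emph{absorbs} $k$ if $s^{-k}\in B(N)$. Since $\mu Z^2\in\cH(N)$ precisely when $\mu\in\Lambda_{K(N)}$, we have
\begin{equation}
\label{eq:lb}
B(N)\subseteq\Lambda_{K(N)},\qquad\dim B(N)\ge|K(N)|-\delta(N).
\end{equation}

A list \emph{describes} a subspace $B\subseteq\Lambda$ if the coordinate projection $B\to\Lambda_S$ is onto exactly when $S$ is the set of kinds used by some matching. In this case $\dim B$ is the size of a maximum matching, and $s^{-k}\in B$ if and only if the list covers $k$.

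\begin{lemma}
\label{lem:junc}
If $N=N_1\pl\cdots\pl N_r$ for any networks $N_i$, then $B(N)=\sum_iB(N_i)$ and
\begin{equation}
\label{eq:junc}
d(N)=\dim B(N)+\sum_i\bigl(d(N_i)-\dim B(N_i)\bigr).
\end{equation}
If each $B(N_i)$ is described by a list, then $B(N)$ is described by their concatenation.
\end{lemma}

\begin{IEEEproof}
We have $\cT(N^d)=\sum_i\cT(N_i^d)$, and functions from different summands have no common pole. So a sum of such functions lies in $\Lambda$ only if every term does. This proves the first two claims.

The last claim is a form of the standard representation of a matroid union \cite{Oxley}, and it suffices to take $r=2$. Stack bases of $B(N_1)$ and $B(N_2)$ as the rows of a matrix. By the Laplace expansion, a minor on the columns $S$ can be non-zero only if $S$ has a partition $S_1,S_2$ such that $B(N_i)$ projects onto $\Lambda_{S_i}$. Conversely, given such a partition, choose rows that witness it, and replace $s$ by $\rho s$ in $N_2$. Distinct subsets of $\{-1,0,1\}$ of equal size have distinct sums. So the terms in the expansion carry distinct powers of $\rho$, and cannot cancel identically.
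\end{IEEEproof}

In particular,
\begin{equation}
\label{eq:NS}
d(N\pl S)=d(N)+|S|-\dim(B(N)\cap\Lambda_S).
\end{equation}

We call functions of the element values \emph{independent} if their differentials are linearly independent.

\begin{lemma}
\label{lem:ind}
The poles of a lossy parallel junction are independent.
\end{lemma}

\begin{IEEEproof}
We use induction on the number of elements. Choose a resistor, with value $R$. Seen from the ends of any one element, the rest of a parallel junction is a series-parallel network \cite{Duffin}. Call this network $M$. By Lemma \ref{lem:basic}, the poles in question are the zeros of $R+Z_M$. The claim is clear if $M$ is an element. These zeros are also those of $1/R+Y_M$, so by duality we may assume that $M$ is a series junction.

Write $M=M_1+M_2$, where $M_2$ is a branch, chosen not to have type $(-1,1)$ if possible. Put $F=R+Z_1$. The zeros of $F$ are independent by induction. For small $t$, the zeros of $F+tZ_2$ comprise:
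\begin{itemize}
\item one zero near each zero of $F$;
\item one zero $p-tr_p/F(p)+O(t^2)$ for each pole $p$ of $Z_2$, where $r_p$ is the residue; and
\item at most one further zero, by the choice of $M_2$.
\end{itemize}
The further zero arises at $\infty$ if $F(\infty)$ is finite and $Z_2\sim\ell s$ there. Its product with $t$ is then analytic at $t=0$, with value $-F(\infty)/\ell$. The case of a further zero near $0$ is symmetric.

If $M_2$ is lossy, then its poles are independent by induction, and scaling $Z_2$ changes $\ell$ without moving them. If $M_2$ is lossless, then its poles form pairs $\pm p$ with equal residues. By Lemma \ref{lem:basic}, the numbers $p$ and $r_p$ (one of each per pair) and $\ell$ are independent. In this case we replace the two zeros near $\pm p$ by their difference, and their sum divided by $t$. At $t=0$ these equal $2p$ and $-r_p(1/F(p)+1/F(-p))$. The last factor is non-zero because $F$ is not odd.

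In both cases the resulting functions are analytic at $t=0$, where their Jacobian is block triangular with full row rank. So the zeros are independent for small $t\ne0$.
\end{IEEEproof}

Consider the space of principal parts of order at most two at the poles of $Z$. Let $E(N)$ be its quotient by the principal parts of the functions in $\cT(N)$, and put $\eps(N)=\dim E(N)$. For a series connection, $E$ is the direct sum of the spaces $E_i$. A reduced lossless parallel junction has $\eps=P\ge2$. If $|K(N)|\ge2$, then $\cH(N)\cap\Lambda=0$. Functions in $\cH(N)$ are then determined by their principal parts, and
\begin{equation}
\label{eq:eps}
\eps(N)=2P-d(N)=\delta(N)+|K(N)|-2.
\end{equation}

We call $N$ \emph{damped} if it is an element, a lossy parallel junction, or a series junction whose compound branches are all lossy. By Lemma \ref{lem:ind}, its poles are then independent, so the coefficients of the double poles can be chosen freely within $\cT(N)$. Hence $E(N)$ is spanned by the classes $e_q$ of $1/(s-q)$, where $q$ runs over the poles.

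For damped networks $N_1,N_2$ and $\mu\in\Lambda$, let $u_i(\mu)$ and $w_i(\mu)$ be the classes in $E_i$ of $\mu Z_i^2$ and $\mu Z_1Z_2$, respectively. For example,
\[
w_1(\mu)=\sum_qr_q\,\mu(q)Z_2(q)\,e_q,
\]
where $q$ runs over the poles of $Z_1$. If $Z=Z_1+tZ_2$, then the class of $\mu Z^2$ in $E_1\oplus E_2$ is
\begin{equation}
\label{eq:phi}
\bigl(u_1(\mu)+2tw_1(\mu),\ \ t(2w_2(\mu)+tu_2(\mu))\bigr).
\end{equation}
This must vanish if $\mu\in B(N_1+N_2)$.

\begin{lemma}
\label{lem:col}
Let $N_1,N_2$ be damped. Fix general values in $N_1$, a subspace $U\subseteq\Lambda$, and poles $q_1,\dots,q_l$ of $Z_1$ such that $\mu\mapsto(\mu(q_1),\dots,\mu(q_l))$ has rank $l$ on $U$. The following hold for general values in $N_2$.
\begin{enumerate}
\item If $l\le P_2$ and the $e_{q_j}$ are linearly independent modulo a fixed subspace $G\subseteq E_1$, then the map $U\to E_1/G$ induced by $w_1$ has rank at least $l$.
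\item If $l\le\eps_2$, then $w_2$ has rank at least $l$ on $U$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Select poles $p_1,\dots,p_l$ of $Z_2$. In case 2), select them so that the $e_{p_j}$ are linearly independent. The poles of each network are independent algebraic functions of its values, so they fill a Zariski dense open set. There are therefore general values in $N_2$ for which $p_j=q_j$ for all $j$, and no other poles coincide. Perturb these values so that $p_j=q_j+\eta$. As $\eta\to0$,
\begin{align*}
\eta w_1(\mu)&\to-\textstyle\sum_jr_{q_j}r_{p_j}\mu(q_j)e_{q_j},\\
\eta w_2(\mu)&\to\textstyle\sum_jr_{q_j}r_{p_j}\mu(q_j)e_{p_j}.
\end{align*}
The relevant limit has rank $l$, and rank is lower semicontinuous.
\end{IEEEproof}

Evaluation at $|S|$ independent poles is injective on $\Lambda_S$. Taking $t$ large in (\ref{eq:phi}), we conclude that, for damped $N_1$ and $N_2$,
\begin{equation}
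\label{eq:easy}
B(N_1+N_2)\cap\Lambda_S=0\quad\text{if }|S|\le\min(\eps_1,P_2).
\end{equation}

\section{The matching criterion: proofs}
\label{sec:proof}

By (\ref{eq:lb}), $B(N)$ meets $\Lambda_S$ non-trivially whenever $S\subseteq K(N)$ and $|S|>\delta(N)$. The next lemma shows that a lossy series junction has just one other way of doing so.

\begin{lemma}
\label{lem:key}
Let $N$ be a reduced lossy series junction. Suppose that $S\subseteq K(N)$, $|S|\le\delta(N)$, and $B(N)\cap\Lambda_S\ne0$. Then $N$ has exactly two branches $T$ and $M$, where $T$ is an element or tank with set of kinds $\tau\subseteq S$, and $M$ is compound and absorbs every kind in $\tau$.
\end{lemma}

\begin{IEEEproof}
Write $K=K(N)$, $m=|K|$ and $\delta=\delta(N)\ge1$. A branch can be an element only if $m=1$, and then at most one branch is. Steps 1--4 treat damped networks with at least two compound branches. Steps 5 and 6 treat the remaining cases.

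\emph{Step 1: $m=1$.} Let $K=\{k\}$. We derive a contradiction. By (\ref{eq:easy}), every branch has $\eps=0$. So $\cH(N)$ is spanned by $\cT(N)$ and $s^k$. Hence $\delta=1$ and $s^k\notin\cT(N)$, and all the branches $N_i$ are compound.

Put $h=s^{-k}Z$ and $h_i=s^{-k}Z_i$. Let $\omega$ be the linear functional on $s^{-k}\cH(N)$ with kernel $s^{-k}\cT(N)$ and $\omega(1)=1$. By hypothesis, $\omega(h^2)=0$. Multiplying the $h_i$ by separate constants does not change $\omega$, so $\omega(h_ih_j)=0$ for all $i,j$.

For a pole $q$ of $h_i$, put $\beta_q=\omega(q/(s-q))$. This is the unique number with $q/(s-q)-\beta_q\in s^{-k}\cT(N_i)$. It therefore depends only on the values in $N_i$, and is unchanged by scaling. For $i\ne j$, we have
\[
0=h_i(\infty)h_j(\infty)+\sum_q\frac{r_q\beta_q}{q}h_j(q)+\sum_p\frac{r_p\beta_p}{p}h_i(p),
\]
where $q$ and $p$ run over the poles of $h_i$ and $h_j$, with residues $r_q$ and $r_p$. Scale $N_j$ so that a chosen $p$ approaches a chosen $q$. By independence, no other poles collide. The unbounded terms must cancel, so $\beta_q=\beta_p$. As the values in different branches vary separately, all these numbers equal one constant $\beta$.

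Since $h(0)=h(\infty)-\sum r_q/q$, summed over all poles, the equation $\omega(h)=0$ now reads $(1+\beta)h(\infty)=\beta h(0)$. This is an identity in the element values. By differentiation, it holds with $h$ replaced by any member of $s^{-k}\cT(N)$, and in particular by $h^2$. As $h(0)$ and $h(\infty)$ are non-zero, the two equations give $\beta\ne0$ and $h(0)=h(\infty)$. Then $1+\beta=\beta$, which is impossible.

\emph{Step 2: reduction of the case $m\ge2$.} Every branch has at least $m-1$ poles. By Lemma \ref{lem:basic}, equality holds only for the tank containing exactly the kinds in $K$, and this has $\eps=m-2$.

Let $N_2$ be a branch with the least $\eps$, and let $N_1$ be the series connection of the others. By (\ref{eq:eps}), $\eps_1+\eps_2\ge|S|+m-2$. If $|S|<m$, then $\eps_1\ge|S|$ and $P_2\ge|S|$, contrary to (\ref{eq:easy}). We record a special case for later use:
\begin{itemize}
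\item[$(\ast)$] A reduced damped series junction with $|K|\ge2$ and $\delta\ge1$ absorbs no kind.
\end{itemize}
Thus $S=K$ and $\eps_1+\eps_2\ge2m-2$. By (\ref{eq:easy}), only two possibilities remain. Either $N_2$ is the tank just described and $\eps_1\ge m$, or $\eps_1=\eps_2=m-1$. In Steps 3 and 4 we restrict $u_i$ and $w_i$ to $\Lambda_K$.

\emph{Step 3: $N_2$ is that tank and $\eps_1\ge m$.} If $u_1=0$, then $N_1$ absorbs every kind in $K$. Also $\delta(N_1)\ge1$ by (\ref{eq:eps}), so $N_1$ is a single branch by $(\ast)$. This is the required conclusion.

Suppose that $u_1\ne0$. We show that $w_1$ induces an injection from $\ker u_1$ to $E_1/\operatorname{im}u_1$. Then $u_1+2tw_1$ is injective for small $t\ne0$, which is a contradiction. There is nothing to show if $u_1$ has rank $m$.

Let $u_1$ have rank one. Then $\Lambda_K$ is spanned by $\ker u_1$ and the general admittance $Y_2$, and $w_1(Y_2)=0$ since $Z_1\in\cT(N_1)$. By Lemma \ref{lem:col}, the map $\Lambda_K\to E_1/\operatorname{im}u_1$ induced by $w_1$ has rank at least $m-1$. So it is injective on $\ker u_1$.

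Let $u_1$ have rank two, with $m=3$, and let $\mu$ span $\ker u_1$. Since $P_1\ge\eps_1\ge3$, some pole $q$ of $Z_1$ has $\mu(q)\ne0$. Functions in $\cH(N_1)$ vanish at $0$ and $\infty$, so none has principal part $1/(s-q)$. Hence $e_q\notin\operatorname{im}u_1$, and Lemma \ref{lem:col} applies with $l=1$.

\emph{Step 4: $\eps_1=\eps_2=m-1$.} Here $N_1$ is a single branch, and $P_1,P_2\ge m$. We again derive a contradiction. Evaluation at the poles of $Z_1$ is injective on $\Lambda_K$. If $u_1\ne0$, then $\dim\ker u_1\le\eps_2$, so $w_2$ is injective on $\ker u_1$ by Lemma \ref{lem:col}. The map (\ref{eq:phi}) is then injective for small $t\ne0$. By symmetry we may therefore assume that $u_1=u_2=0$, so both branches absorb every kind in $K$.

Since $K=K(N_1)\cap K(N_2)$ and $m\ge2$, we may also assume that $K(N_1)=K$. Then $\delta(N_1)=1$ by (\ref{eq:eps}). As $\cT(N_1^d)$ contains $\Lambda_K=\cH(N_1^d)\cap\Lambda$, it follows that $\eps(N_1^d)=1$. So $N_1^d$ has no lossless compound branch, and is damped.

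By (\ref{eq:NS}), $V(N_1\pl K)=V(N_1)$. Fix general $Y_1$, $Z_2$ and $\nu\in\Lambda_K$. For all small $\eta\ne0$, the function $Y_\eta=\nu+\eta Y_1$ is then a general admittance of $N_1$. The space $\cT(N_1^d)$ is the same at $Y_\eta$ as at $Y_1$. By hypothesis, and since $u_1=u_2=0$, there are unit vectors $\mu_\eta\in\Lambda_K$ with
\begin{gather*}
\mu_\eta Z_2/Y_\eta=f_\eta+g_\eta,\\
Y_\eta^2f_\eta\in\cT(N_1^d),\qquad g_\eta\in\cT(N_2).
\end{gather*}
Let $\eta\to0$ along a sequence for which $\mu_\eta\to\mu$. The function $g_\eta$ is determined by its principal parts, which are those of $\mu_\eta Z_2/Y_\eta$ at the poles of $Z_2$. So it tends to some $g\in\cT(N_2)$ whose principal parts are those of $\mu Z_2/\nu$ there.

Thus $\mu$ lies in the kernel of the map $w_2$ formed from $N_2$ and the tank with admittance $\nu$. That kernel contains $\nu$, and is one-dimensional by Lemma \ref{lem:col} with $l=m-1$. After multiplying by a constant, we have $\mu=\nu$ and $g=Z_2$.

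At the poles of $Y_1$, the principal parts of $\eta^{-1}Y_\eta^2f_\eta$ are those of
\[
(\mu_\eta Z_2-2\nu g_\eta)Y_1-\eta g_\eta Y_1^2,
\]
which tend to those of $-\nu Y_1Z_2$. So $\nu Y_1Z_2$ has class zero in $E(N_1^d)$. This contradicts Lemma \ref{lem:col}, applied to $N_1^d$ and $N_2$ with $l=1$.

\emph{Step 5: $N$ is not damped.} This step does not use the bound $|S|\le\delta$. Write $N=X+W$, where $X$ comprises the lossless compound branches. Then $W$ is lossy. For positive values, $Z_W$ has positive real part almost everywhere on the imaginary axis, so its even part is not identically zero.

Take $0\ne\mu\in B(N)\cap\Lambda_S$, with constant term $\mu_0$. Every function in $\cT(X)$ is odd, so the even part of $\mu Z^2$ is regular at each pole $p$ of $Z_X$. Up to terms that are regular there, this even part is
\[
\mu_0Z_X^2+2Z_X(\mu Z_W)_{\mathrm{odd}}.
\]
Hence $\mu_0=0$, and then $\mu(p)(Z_W)_{\mathrm{even}}(p)=0$. For general values this gives $\mu(p)=0$.

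So both $s$ and $1/s$ occur in $\mu$. It follows that $\{\kL,\kC\}\subseteq S$, that $m=3$, and that $Z_X$ has just two poles. Thus $X$ is the tank $\kL\pl\kC$, and we may take $\mu=Y_X$. Now $\mu Z^2=Z_X+2Z_W+Y_XZ_W^2$. The last term is regular at the poles of $Z_X$, and $\cT(X)\cap\Lambda=0$, so $Y_X\in B(W)$. Varying $X$ shows that $W$ absorbs $\kL$ and $\kC$. If $W$ had two or more branches, then $\delta(W)\ge1$ by (\ref{eq:eps}), contrary to $(\ast)$. This gives the required conclusion.

\emph{Step 6: $N$ is damped and has just one compound branch $M$.} The other branch is an element of kind $k$, and $K=\{k\}$. Expanding $s^{-k}Z^2$, we find that
\begin{equation}
\label{eq:c}
s^{-k}Z_M^2+cs^k\in\cT(M)
\end{equation}
for some constant $c$. We must show that $M$ absorbs $k$.

Suppose not. Then $c\ne0$ and $s^k\in\cH(M)\setminus\cT(M)$. So $M$ has type $(k,k)$, $D(N)=D(M)$, and $d(N)=d(M)+1$. Any branch of $M$ that is an element would have kind $k$, so all branches of $M$ are compound.

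Let $M'$ be $M^d$ in series with an element of kind $-k$. Multiplying (\ref{eq:c}) by $Y_M^2$ shows that $M'$ absorbs $-k$. Since $M'$ is lossy and has at least three branches, Steps 1 and 5 force $\delta(M')=0$. But $D(M')=D(N)$ and $d(M')\le d(M)+1=d(N)$. So $\delta=0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dim}]
We show by induction that the labels of a reduced element or series junction $N$ describe $B(N)$, and that there are $\dim B(N)$ of them. Equation (\ref{eq:dim}) then follows from Lemma \ref{lem:junc} and duality.

The claim is clear for a resistor, and follows from Lemma \ref{lem:basic} if $N$ is lossless. So let $N$ be a lossy series junction. By induction and Lemma \ref{lem:junc}, a compound branch absorbs $k$ if and only if its list covers $k$. The conclusion of Lemma \ref{lem:key} therefore says that $N$ is a Zobel section with $\tau\subseteq S$.

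In a Zobel section, $\tau\subseteq K(M)$. Hence $K=K(T)$, and $\tau$ contains the least and greatest members of $K$, which we call its \emph{ends}. Moreover,
\[
Y_TZ^2=Z_T+2Z_M+Y_TZ_M^2\in\cT(N),
\]
so $Y_T\in B(N)$.

In case (L2), let $S$ be $K$ with one end deleted. Lemma \ref{lem:key} gives $B(N)\cap\Lambda_S=0$. So $B(N)$ is spanned by $Y_T$, and is described by the single label $\tau$. This also shows that $\tau$ is unique.

In case (L3), either $N$ is not a Zobel section, or $\delta\le|K|-2<|\tau|$. By Lemma \ref{lem:key}, $B(N)\cap\Lambda_S=0$ for every $S\subseteq K$ with $|S|\le\delta$. If $\delta\ge|K|$, then $B(N)=0$. Otherwise, by (\ref{eq:lb}), $B(N)$ has dimension $|K|-\delta$ and projects isomorphically onto any $|K|-\delta$ of the coordinates in $K$. So it is described by $|K|-\delta$ copies of $K$.
\end{IEEEproof}

\section{Elimination of redundant elements: proofs}
\label{sec:elim}

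We will use the following transformation, due to Zobel \cite{Zobel}. For any impedances $Z_T,Z_W$ and any constant $c\ne-1$, the admittance of $Z_T+1/(Y_W+cY_T)$ is
\begin{equation}
\label{eq:zobel}
\frac{c}{1+c}Y_T+\frac{1}{(1+c)Z_T+(1+c)^2Z_W}.
\end{equation}
In the next lemma $S$ may be empty, and removing the sole element of a network leaves an open circuit.

\begin{lemma}
\label{lem:rem}
Let $N$ be either generic, or a reduced parallel junction with generic branches. If $N\pl S$ is not generic, then one element can be removed from $N$ to give a network $N'$ with $V(N'\pl S)=V(N\pl S)$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|N|$. The claim is clear for an element.

Let $N$ be a parallel junction. Append the labels $\{k\}$, $k\in S$, to its list, and choose a maximum matching that assigns all of the new labels. By (\ref{eq:junc}), some branch $N_1$ has an unassigned label. Write $N\pl S=N_1\pl M$, and let $S_1$ be the set of kinds assigned to the labels of $M$. Those labels can replace the labels $\{k\}$, $k\in S_1$, in any matching. So Lemma \ref{lem:junc} gives, for every network $X$,
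\[
d(X\pl M)\ge d(X\pl S_1)+d(M)-\dim B(M).
\]
The chosen matching shows that equality holds for $X=N_1$, and that $N_1\pl S_1$ is not generic. Induction gives $N_1'$ with $d(N_1'\pl S_1)=d(N_1\pl S_1)$. Hence $d(N_1'\pl M)\ge d(N_1\pl M)$, as required.

Now let $N$ be a generic series junction, with $K$, $m$ and $\delta$ as before. We may take $S$ to be minimal subject to $B(N)\cap\Lambda_S\ne0$. This intersection then has dimension one. By (\ref{eq:NS}), the conclusion is equivalent to the statement that $N'$ is generic and $B(N')\cap\Lambda_S=0$. In the same way, if a smaller generic network $X$ absorbs $k$, then induction gives a generic $X'$ which does not absorb $k$, and which has $V(X'\pl\{k\})=V(X)$. We also note that a series connection of generic networks $X$ and $W$ is generic if and only if $\cT(X)\cap\cT(W)\cap\Lambda=0$. We consider four cases in turn, each excluding the earlier ones.

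\emph{Case 1: $N=T+W$, where $T$ is an element or tank with kinds $\tau\subseteq S$, and $W$ absorbs every kind in $\tau$.} Here $W$ may comprise several branches. Choose $k\in\tau$, form $W'$ as above, and put $N'=T+W'$. For general values, $Y_T\notin B(W')$. So, with $Y_T$ fixed, the admittances $Y_{W'}+cY_T$ form a family of dimension $d(W)$. The corresponding impedances are dense in $V(W\pl\tau)=V(W)$. By (\ref{eq:zobel}), $V(N)\subseteq V(N'\pl\tau)$, and the conclusion follows.

\emph{Case 2: some branch is an element, of kind $k$.} Then $S=\{k\}$. The series connection of the other branches is generic and does not absorb $k$. We take it as $N'$.

\emph{Case 3: $N$ is lossless.} Then $S$ is a singleton, and by the substitution $s\mapsto1/s$ we may take $S=\{\kC\}$. Write $N=N_1+W$, where $N_1$ is a branch. Every branch has $b=-1$, so $N_1$ absorbs $\kC$, and $\cT(W)\cap\Lambda$ lies in the span of $1/s$. The network $N_1'$ does not absorb $\kC$, and $N_1'\pl\{\kC\}$ has the type of $N_1$. So $N_1'$ has type $(a_1,1)$. By Lemma \ref{lem:basic}, $1/s\in\cT(N_1')$ if and only if $1/s\in\cT(N_1)$. Hence $N'=N_1'+W$ is generic, and $\kC\notin K(N')$.

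\emph{Case 4: $N$ is lossy.} By Step 5 in the proof of Lemma \ref{lem:key}, $N$ is damped. Its labels are given by (L3), so $|S|=\delta+1\le m$.

We claim that $N=N_1+W$, where the branch $N_1$ has $K(N_1)=K$ and $\delta(N_1)=0$, and $\cT(W)\cap\Lambda=0$. If $m=1$ and $K=\{k\}$, then $\delta=0$. So every branch has $\eps=0$, and by genericity $s^k\in\cT(N_1)$ for exactly one branch $N_1$. This branch has the stated properties. If $m\ge2$, then $\eps(N)\le2m-3$ by (\ref{eq:eps}). So some branch has $\eps\le m-2$, and (\ref{eq:eps}) proves the claim.

Choose $k\in S$, taking an end of $K$ if possible. If $S=K$ and $N_1$ is a tank, choose this end so that $W$ fails to absorb some kind in $K\setminus\{k\}$. This can be done because Case 1 does not apply. Since $\delta(N_1)=0$, the branch $N_1$ absorbs $k$. Form $N_1'$, and put $N'=N_1'+W$. This is a generic lossy series junction. Suppose, for a contradiction, that $B(N')\cap\Lambda_S\ne0$.

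Since $V(N_1'\pl\{k\})=V(N_1)$, the networks $N_1'$ and $N_1$ have equally many zeros. Suppose first that they have the same type. Then $K(N')=K$ and $\delta(N')=\delta+1=|S|$. By Lemma \ref{lem:key}, $N'$ is a Zobel section with branches $N_1'$ and $W$, and $\tau\subseteq S$. As $\tau$ contains the ends of $K$, it contains $k$. Both branches of a Zobel section absorb every kind in $\tau$, but $N_1'$ does not absorb $k$.

So the types differ. The inequality $D(N_1')\ge d(N_1')=D(N_1)-1$ then shows that $K(N_1')=K\setminus\{k\}$, and that $N_1'$ has one pole fewer than $N_1$. Hence $K(N')=K\setminus\{k\}$ and $\delta(N')=\delta=|S\setminus\{k\}|$. By Lemma \ref{lem:key}, $N'$ is a Zobel section with $\tau\subseteq S\setminus\{k\}$ and $K(T)=K\setminus\{k\}$. Since $K(W)\supseteq K$, we have $T=N_1'$. So $N_1$ has no zeros and is a tank. Also $\tau=K\setminus\{k\}$, because this set has at most two members. Thus $S=K$, and $W$ absorbs every kind in $K\setminus\{k\}$. This contradicts the choice of $k$.
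\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:minor}]
If $N$ is not reduced, then an element can be removed without changing $V(N)$. If $N$ is reduced but not generic, then it has a non-generic junction $J$ whose branches are generic. Lemma \ref{lem:rem} with $S=\emptyset$, or its dual, removes an element without changing $V(J)$, and hence without changing $V(N)$. Repeating these steps gives a generic minor $N'$ with $V(N')=V(N)$.

Choose positive values in $N'$ at which the Jacobian has rank $d(N)$ and the impedance $Z_0$ is a smooth point of $V(N)$. By the inverse function theorem, $N'$ realizes with positive values an open neighbourhood of $Z_0$ in the real points of $V(N)$. Now $Z_0$ is a limit of impedances of $N$ with positive values. So the positive values of $N$ whose impedance lies in this neighbourhood form a non-empty open set.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:min}]
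A generic network is reduced, so 2) and 3) are equivalent by Theorem \ref{thm:dim}. Theorem \ref{thm:minor} shows that 1) implies 2). Conversely, as in \cite{HMS}, there are finitely many RLC structures with fewer than $|N|$ elements, and their impedances lie in an algebraic set of dimension less than $|N|$. If $N$ is generic, then this set does not contain $V(N)$, so its preimage in the element values has measure zero.
\end{IEEEproof}

\section{Passive mechanical networks}
\label{sec:mech}

Under the force-current analogy, $\kR$, $\kL$ and $\kC$ stand for the damper, spring and inerter \cite{Smith}. The seven-element train suspension obtained in \cite{Hughes} has the structure
\[
\kR\pl\bigl((\kR\pl\kL)+(\kR\pl(\kC+(\kR\pl\kL)))\bigr).
\]
By Definition \ref{def:lab}, none of its compound branches carries a label. It is therefore generic. It remains so when the static spring of the suspension is included in parallel, since the outermost list becomes $\{\kR\},\{\kL\}$.

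More generally, design methods such as that of \cite{ZJN} optimize the element values in a collection of series-parallel structures. Theorem \ref{thm:dim} gives the number of effective parameters in each structure before any optimization is performed. When this is less than $|N|$, every performance measure that depends only on the impedance is constant on families of dimension $|N|-d(N)$ through almost all designs. The element values then cannot be recovered from terminal measurements. Theorem \ref{thm:minor} identifies a smaller structure that reproduces an open set of these designs.

\section{Conclusions}

We have shown that a series-parallel RLC network is minimal for almost all element values if and only if it passes a matching test at each junction. The same test gives the dimension of its set of impedances, and this dimension is always attained by a generic minor. The test involves only the counting of coefficients, the parity of lossless impedances, and Zobel's transformation. Our results do not decide whether a prescribed impedance is realizable with positive values in a given network. Global identifiability, and the corresponding questions for networks containing bridges, are left for future work.

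\end{document}
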